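# Fully Dynamic Spectral Clustering in Time Independent of the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive spectral clustering replaces the first $k$ eigenvectors of a graph by a few low-pass filtered random signals. We prove that these signals can be maintained under arbitrary edge insertions and deletions, at a cost that does not depend on $k$. For cut-off frequency $\tau$ and any fixed accuracy, the amortized update time is $\tau^{-1}\operatorname{polylog} n$, and no assumption is made on the graphs. The same data structure estimates $\lambda_k$ for all $k$ at once and reports the cluster of any vertex in polylogarithmic time. For explicitly stored features, the factor $\tau^{-1}$ is optimal, and the dependence on the accuracy is optimal up to a constant in the exponent.

## 1. Introduction

Spectral clustering (SC) groups the vertices of a graph according to the first $k$ eigenvectors of its Laplacian. These vectors have $nk$ entries, which makes the method expensive on networks with many communities. Compressive spectral clustering (CSC) avoids them: $O(\log n)$ filtered random signals carry nearly the same geometry (Tremblay et al., 2016; see also Macgregor, 2023).

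Martin, Loukas and Vandergheynst (2017) asked whether this computation can be reused when the graph evolves. Their algorithm keeps up to half of the old signals, at the price of an error that grows with the distance between consecutive eigenspaces. The other signals are filtered over the whole graph at every step, so the saving on filtering is a constant factor. They also identify two remaining bottlenecks, the determination of $\lambda_k$ and the $k$-means step.

Other work covers parts of the problem. Eigen-updating methods track a basis of $k$ vectors (Ning et al., 2007; Dhanjal et al., 2014; Eini et al., 2026). Dynamic sparsifiers (Abraham et al., 2016) leave a problem on $n$ vertices to be solved at each query. Adil and Saranurak (2024) achieve polylogarithmic update time for one eigenvector of a matrix that only decreases. Closest to our goal, Laenen and Sun (2024) obtain constant amortized update time and $o(n)$ amortized query time. They allow insertions only, and require polylogarithmically many clusters, $\lambda_{k+1}=\Omega(1)$, and conductance at most $k^{-8}/\operatorname{polylog} n$. Even with the features given, the constant-factor dynamic $k$-means algorithm of Bhattacharya et al. (2025) takes time $k^{\Omega(1)}$ per update.

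The natural attempt is to refilter only near the modified edges, using a polynomial of low order. It fails because a random signal has energy at all $n$ frequencies. A filter with error $\delta$ can pass noise of norm $\delta\sqrt n$, whereas the useful part has norm $\sqrt k$. Removing this noise takes order about $\log(n/k)$, and a neighborhood of that radius can be the whole graph.

We use the low-order polynomial only to select regions, and apply a sharp filter to the submatrix of each region. The filter of the whole graph is then close to a signed sum of $O(\log^2 n)$ local filters. Eigenvalue interlacing and a potential argument keep the rank of each one at $O(k)$, so the noise scales with $\sqrt k$.

The contributions are as follows.

*1. In Section 3 we prove two static facts about low-pass filters.* The effect of deleting $s$ indices is captured by a region of size $s\operatorname{polylog} n$, which stays valid under all later deletions. Moreover, deletions either preserve the rank of a filter up to a constant factor or decrease a potential.

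*2. In Section 4 we maintain filtered signals under arbitrary edge updates.* This is the main result (Theorem 4.1). The maintained filter has error $\eta$ in spectral norm, so it is accurate on every one of the $k$ eigenvectors, and error $\eta\sqrt k$ in Frobenius norm.

*3. In Section 5 we address both remaining bottlenecks.* Suppose that the current graph has $k$ clusters of conductance at most $\phi$ and that $\lambda_{k+1}\ge1/\operatorname{polylog} n$. With polylogarithmic update and query time, we recover the clusters with expected average error $O(\phi/\lambda_{k+1}+\eta)$. The number $k$ is arbitrary and may be chosen at query time. Nothing is required of earlier graphs.

*4. In Section 6 we prove unconditional lower bounds* that match both factors of the update time.

## 2. Background

We recall the two static methods, then fix the dynamic model and the tools that we need.

### 2.1 Spectral clustering (SC)

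Let $G$ be an undirected multigraph with adjacency matrix $W$ and degree matrix $D$. Isolated vertices are ignored. The Laplacian $L=I-D^{-1/2}WD^{-1/2}$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le2$, and $N(\tau)$ is the number of them that are at most $\tau$. The first $k$ eigenvectors form the matrix $U_k$, and $H=U_kU_k^\top$.

SC minimizes the $k$-means cost $\|U_k-XX^\top U_k\|_F$ over indicator matrices $X$, whose columns are the normalized indicator vectors of $k$ clusters. In the degree-weighted version, a partition $P=(P_1,\dots,P_k)$ is represented by the matrix $X_P$ with columns $x_i=D^{1/2}\mathbf 1_{P_i}/\sqrt{\operatorname{vol}P_i}$. We write $C(P)$ for its cost.

The conductance of $P_i$ is $\phi(P_i)=x_i^\top Lx_i$. As in Peng et al. (2015), the inequality $L\succeq\lambda_{k+1}(I-H)$ gives

$$\tfrac12\|H-X_PX_P^\top\|_F^2=C(P)^2=\sum_i\|(I-H)x_i\|^2\le\sum_i\frac{\phi(P_i)}{\lambda_{k+1}}.\tag{1}$$

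### 2.2 Compressive spectral clustering (CSC)

CSC uses the rows of $h(L)R$ as features. Here $h$ is a low-pass filter with $h(L)\approx H$, and $R$ has $d$ columns of independent $\mathcal N(0,1/d)$ entries. We call such a matrix *Gaussian*. Filters are applied through polynomials, and ours come from the following standard construction.

**Lemma 2.1 (steps).** *Let $-1\le a<a+w\le1$ and $0<\delta\le1/4$. There is a nondecreasing polynomial from $[-1,1]$ to $[0,1]$, of order $O(w^{-1}\log\frac1{w\delta})$, that is at most $\delta$ on $[-1,a]$ and at least $1-\delta$ on $[a+w,1]$.*

We call it the *step from $a$ to $a+w$ with accuracy $\delta$*.

*Proof.* Let $c=a+w/2$ and $u(x)=T_j\big(1+\tfrac12(w^2/4-(x-c)^2)\big)^2$, where $T_j$ is the Chebyshev polynomial. On $[-1,1]$ we have $u\le1$ when $|x-c|\ge w/2$, and $u\ge\frac14e^{\Omega(jw)}$ when $|x-c|\le w/4$. Take $\int_{-1}^xu\big/\int_{-1}^1u$. ∎

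### 2.3 Model and tools

The graph $G_t$ has $n$ vertices and is initially empty. Each of $n^{O(1)}$ updates inserts or deletes one edge. Integer weights are represented by parallel edges. The update sequence is arbitrary but does not depend on the random choices of the algorithm. We count operations on real numbers. "With high probability" (w.h.p.) means with probability $1-n^{-c}$, for any fixed $c$, simultaneously at all times when the graph is nonempty.

The parameters are a cut-off $\tau\in[n^{-O(1)},1]$, a relative transition width $\varepsilon\le1/2$, and an accuracy $\eta\le1/20$. Put

$$\Lambda=\Big(\frac{\log n}{\varepsilon\eta}\Big)^{1/\varepsilon},$$

which is polylogarithmic for fixed $\varepsilon$ and $\eta$. In the upper bounds we assume that $n$ is large and $\Lambda\le n$. We use three known results.

**(T1)** A Gaussian matrix with $O(\eta^{-2}\log n)$ columns preserves, w.h.p., the squared norms of $n^{O(1)}$ given row vectors within $1\pm\eta$ (Johnson and Lindenstrauss, 1984).

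**(T2)** The average of $q$ independent, centered, symmetric $r\times r$ matrices of norm at most $2$ has norm above $\xi$ with probability at most $2r\,e^{-q\xi^2/32}$ (Tropp, 2012).

**(T3)** There is a random matrix $S$ with $n^{O(1)}$ rows and $(\alpha^{-1}\log n)^{O(1)}$ columns such that, for any given $x$, one can compute from $x^\top S$ a sparse vector $\hat x$ and a number $\beta$ satisfying $\|\hat x-x\|_\infty\le\beta\le\alpha\|x\|_2$ w.h.p. Decoding, and generating a row of $S$, take time $(\alpha^{-1}\log n)^{O(1)}$. This is the heavy-hitters sketch (Charikar et al., 2002; Larsen et al., 2016), with $\beta$ obtained by estimating $\|x\|_2$ through (T1).

## 3. The locality of static filters

We first work with a symmetric matrix $K$ whose absolute row sums are at most $1$ and whose rows have at most $\Delta$ nonzero entries. We call such a matrix *admissible*. Its spectrum lies in $[-1,1]$, and its large eigenvalues play the role of low frequencies.

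Indices come from a universe $\mathcal A$ of size $n^{O(1)}$. We write $K[X]$ for a principal submatrix and $\nu(K,\theta)$ for the number of eigenvalues greater than $\theta$. By interlacing, $\nu(K[X],\theta)\le\nu(K,\theta)$. Functions of submatrices are padded with zeros to size $\mathcal A\times\mathcal A$.

Fix $w,\delta\in[n^{-O(1)},1/4]$ and $\theta\in[-1,1-3w]$. Let $p$ be any polynomial of order $m\ge1$ with $0\le p\le1$ on $[-1,1]$ and $p\le\delta$ on $[-1,\theta+3w]$. Let $\zeta$ be a sufficiently small inverse polynomial in $n$, and let $s$ be the step from $\delta$ to $2\delta$ with accuracy $\zeta$. The *sharpened filter* $f(x)=p(x)\,s(p(x))$ has order $O(m\delta^{-1}\log n)$ and satisfies

$$|f-p|\le2\delta\ \text{ on }[-1,1],\qquad 0\le f\le\zeta\ \text{ on }[-1,\theta+3w].\tag{2}$$

Write $F(X)=f(K[X])$. The central result of this section says that the effect of deleting a set can be measured in a small region around it.

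**Theorem 3.1.** *Let $K$ be admissible with index set $X_0$, and let $S\subseteq X_0$. There is a set $\Omega$ with $S\subseteq\Omega\subseteq X_0$ and $|\Omega|\le\Gamma|S|$, where $\Gamma=e^{O(m)}\delta^{-2}$, such that for every $X\subseteq X_0$,*

$$\big\|F(X)-F(X\setminus S)-F(X\cap\Omega)+F((X\cap\Omega)\setminus S)\big\|_2\le9\delta.$$

*The set $\Omega$ can be computed in time $O(\Delta\Gamma|S|\log n)$.*

We call $\Omega$ the *halo* of $S$. The decay of matrix functions is classical (Benzi et al., 2013), and signed sums over overlapping fragments are used in electronic structure calculations (Wang et al., 2008). To obtain a size bound independent of $\Delta$, we select the region with the truncated walk of Spielman and Teng (2013).

### 3.1 Construction of the halo

*Proof of Theorem 3.1.* Let $A$ be the entrywise absolute value of $K$, and let $\kappa\in(0,1)$. Set $y_0=\mathbf 1_S$, and obtain $y_{j+1}$ from $Ay_j$ by zeroing the entries below $\kappa$. Let $\Omega$ be the union of the supports of $y_0,\dots,y_m$. Since $\|y_j\|_1\le|S|$, we have $|\Omega|\le(m+1)|S|/\kappa$. Each step reads only the rows in the current support.

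Because $A\mathbf 1\le\mathbf 1$, induction gives $A^j\mathbf 1_S\le y_j+j\kappa\mathbf 1$. For $j\le m$, consider the block of $A^j$ with rows outside $\Omega$ and columns in $S$. Its row sums are at most $m\kappa$ and its column sums are at most $1$. Its spectral norm is therefore at most $\sqrt{m\kappa}$.

Now expand

$$K[X]^j-K[X\setminus S]^j-K[X\cap\Omega]^j+K[(X\cap\Omega)\setminus S]^j$$

as a sum over walks of length $j$ in $X$. By inclusion–exclusion, a walk contributes exactly when it visits both $S$ and the complement of $\Omega$. Sum over the two positions of these visits. The matrix is then dominated entrywise, in absolute value, by a sum of at most $m(m+1)$ matrices of the form

$$A^{i}\,\operatorname{diag}(\mathbf 1_S)\,A^{i'}\operatorname{diag}(\mathbf 1_{X_0\setminus\Omega})\,A^{j-i-i'}$$

or their transposes. Its norm is thus at most $m(m+1)\sqrt{m\kappa}$.

The Chebyshev coefficients of $p$ are at most $2$ in absolute value, and the absolute coefficients of $T_i$ sum to at most $3^i$. So the absolute coefficients of $p$ sum to $e^{O(m)}$. A choice $\kappa=\delta^2e^{-O(m)}$ therefore proves the inequality for $p$, with error $\delta$. By (2), replacing $p$ by $f$ in the four terms adds at most $8\delta$. ∎

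### 3.2 The rank of a filter under deletions

By (2), $F(X)$ is within $\zeta$, in spectral norm, of a matrix of rank at most $\nu(K[X],\theta+3w)$. A stored filter becomes harmful when this rank greatly exceeds the number of large eigenvalues that survive. We detect this with one weight per index.

Let $b$ be the step from $\theta+w$ to $\theta+2w$ with accuracy $\zeta$, and let $g(x)=\frac12\int_{-1}^xb$. On $[-1,1]$ the polynomial $g$ is convex with values in $[0,1]$, so $g^2$ is convex too. Moreover, $g\le\zeta$ below $\theta+w$ and $g\ge w/4$ above $\theta+3w$. For an index set $Y$, define

$$\omega_a=\big(g(K[Y])^2\big)_{aa},\qquad\Phi(Y)=\sum_{a\in Y}\omega_a\ \ge\ \frac{w^2}{16}\,\nu(K[Y],\theta+3w).\tag{3}$$

**Lemma 3.2.** *Let $B\subseteq Y$, $\omega(B)=\sum_{a\in B}\omega_a$ and $\gamma=(w/16)^2$.*

*(i) We have $\Phi(Y\setminus B)\le\Phi(Y)-\omega(B)$.*

*(ii) If $\omega(B)\le\gamma\,\Phi(Y)$, then $\nu(K[Y],\theta+3w)\le64w^{-3}\,\nu(K[Y\setminus B],\theta)$.*

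*Proof.* (i) Let $u_i$ be an orthonormal eigenbasis of $K[Y\setminus B]$, extended by zeros. Jensen's inequality gives $g(u_i^\top K[Y]u_i)^2\le u_i^\top g(K[Y])^2u_i$. Sum over $i$.

(ii) We may assume that the left side is positive, so that $\Phi=\Phi(Y)\ge w^2/16$. Put $M=K[Y]-\theta I$ and $E=g(K[Y])$. Let $E'$ be $E$ with the rows in $B$ set to zero. Then $\|M\|_2\le2$, $\|E'\|_F^2\le\|E\|_F^2=\Phi$ and $\|E-E'\|_F^2=\omega(B)$. Separating the eigenvalues below $\theta+w$ from the others gives

$$\operatorname{tr}(E^\top ME)\ge w\Phi-2|Y|\zeta^2\ge\tfrac34w\Phi.$$

Replacing $E$ by $E'$ changes this trace by at most $4\sqrt\gamma\,\Phi=w\Phi/4$.

The matrix $E'E'^\top$ is supported on $Y\setminus B$ and lies between $0$ and $I$. Hence $\operatorname{tr}(ME'E'^\top)$ is at most the sum of the positive eigenvalues of $M[Y\setminus B]$. It follows that $w\Phi/2\le2\,\nu(K[Y\setminus B],\theta)$, and (3) finishes the proof. ∎

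## 4. Filtering on fully dynamic graphs

We now let the graph evolve. Signals are placed on half-edges, which lets us treat vertices of all degrees alike.

**Definition 4.1.** Each edge has two *darts*, one at each endpoint. Let $\mathcal A$ be the set of darts of all edges ever inserted. A dart is *live* while its edge is present. The isometry $J_t$ maps a vertex signal $x$ to the signal on $\mathcal A$ that equals $x(v)/\sqrt{\deg v}$ on the live darts of $v$ and zero elsewhere.

Let $R\in\mathbb R^{\mathcal A\times d}$ be any matrix of signals, each row being supplied when its dart is created. If $R$ is Gaussian, then so is $J_t^\top R$, and $h(L_t)J_t^\top R$ is exactly a CSC feature matrix for $G_t$.

**Theorem 4.1.** *There is a filter $h:[0,2]\to[0,1]$, equal to $1$ on $[0,\tau]$ and to $0$ on $[(1+\varepsilon)\tau,2]$, and an algorithm with amortized update time*

$$d\,\tau^{-1}\Lambda^{O(1)}$$

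*that explicitly maintains $Z_tR$. The matrix $Z_t$ is symmetric and does not depend on $R$. With high probability,*

$$\|Z_t-J_th(L_t)J_t^\top\|_2\le\eta,\qquad\|Z_t-J_th(L_t)J_t^\top\|_F\le\eta\sqrt{N_t((1+\varepsilon)\tau)}.$$

No eigengap is assumed. If at some time $\lambda_k\le\tau$ and $\lambda_{k+1}>(1+\varepsilon)\tau$, then $h(L_t)=H$ and the two errors are $\eta$ and $\eta\sqrt k$, whatever the earlier graphs were.

### 4.1 Algorithm

We first describe the algorithm for an admissible matrix $K$ that starts empty and undergoes $n^{O(1)}$ operations. Each operation inserts an index with its row and column, or deletes one. Entries between surviving indices never change. An index that is deleted and reinserted counts as deleted in every structure built before the deletion.

We use the *dyadic batches* of Bentley and Saxe (1980). After $j$ events, the events are split into consecutive batches whose sizes are the powers of two in the binary expansion of $j$, largest first. Each event forms a new last batch, which may absorb earlier ones. There are at most $\ell=O(\log n)$ batches at a time, and an event belongs to at most $\ell$ batches overall.

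The matrix $Z$ is a sum of *terms* $\pm F(X)$. To store a term, we compute $\pm F(X)R$, which has at most $|X|$ nonzero rows, and add it to the output. To discard the term, we subtract these rows. Everything attached to a batch is discarded when the batch is absorbed.

> **Algorithm 1. Deletions only, on a private copy of a matrix.**
>
> 1. Start an epoch. Let $Y_0$ be the set of surviving indices, and store $F(Y_0)$.
> 2. Apply $g(K[Y_0])$ to $O(\log n)$ fresh Gaussian signals. By (T1), the squared row norms are estimates $\tilde\omega_a\in[\frac12\omega_a,\frac32\omega_a]$. If $\tilde\omega(Y_0)<w^2/32$, declare the epoch *final*.
> 3. Keep the deletions of this epoch in dyadic batches $B_1,B_2,\dots$, and let $Y_i=Y_{i-1}\setminus B_i$. When $B_i$ is formed, compute its halo $\Omega$ in $K[Y_{i-1}]$. Store $F(\Omega\setminus B_i)$ and $-F(\Omega)$.
> 4. If the epoch is not final and its deleted indices have total estimated weight above $\gamma\tilde\omega(Y_0)/3$, discard all terms and return to step 1.

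> **Algorithm 2. Insertions and deletions.**
>
> 1. Keep all insertions in dyadic batches.
> 2. When the $i$-th batch is formed, let $S_i$ be its surviving indices and compute their halo $\Omega_i$ in the current matrix.
> 3. Start Algorithm 1 on $K[\Omega_i]$ and, with all signs reversed, on $K[\Omega_i\setminus S_i]$.
> 4. Pass each deletion to the running instances that contain the index.

Recomputing only when an old computation has lost too much is also the strategy of Adil and Saranurak (2024) for a single eigenvector. Here Lemma 3.2 supplies the test and the measure of progress for any rank.

**Complexity analysis.** Storing or discarding $F(X)$ costs $O(|X|\,\Delta d\,m\delta^{-1}\log n)$. The matrices $K[Y_i]$ are accessed through deletion times, without copying.

When an epoch ends, the deleted set has true weight at least $\gamma\Phi(Y_0)/9$. By Lemma 3.2(i), the potential then falls by a factor $1-\gamma/9$. It starts at no more than $n^{O(1)}$ and is at least $w^2/48$ in every epoch that is not final. There are thus $O(w^{-2}\log n)$ epochs.

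Each deletion enters at most $\ell$ batches, and a halo is at most $\Gamma$ times larger than its batch. So the entire life of Algorithm 1 on $r$ indices costs $r\,d\,\Delta\,e^{O(m)}(\frac{\log n}{\delta w})^{O(1)}$. In Algorithm 2 we charge this to the insertions of the batch, using $r\le\Gamma|S_i|$. Each insertion is charged at most $\ell$ times. The amortized time per operation is therefore

$$d\,\Delta\,e^{O(m)}\Big(\frac{\log n}{\delta w}\Big)^{O(1)}.\tag{4}$$

### 4.2 Analysis of the algorithm

**Proposition 4.2.** *The matrix $Z$ of Algorithm 2 is symmetric and does not depend on $R$. With high probability, after every operation:*

*(i) $\|Z-p(K)\|_2=O(\delta\log^2n)$;*

*(ii) $Z$ is within $\delta$, in Frobenius norm, of a matrix of rank $O(w^{-3}\log^2n)\cdot\nu(K,\theta)$.*

*Proof.* Every term is symmetric, and no decision of the algorithm reads $R$. Assume that all weight estimates are correct.

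(i) In Algorithm 1, Theorem 3.1 shows that the two terms of batch $B_i$ sum to $F(Y_i)-F(Y_{i-1})$, up to error $9\delta$. By telescoping, the terms of an instance sum to $F(Y)$ up to error $9\ell\delta$, where $Y$ is its current set of survivors.

In Algorithm 2, let $X_i$ consist of the current indices whose latest insertion lies in the first $i$ batches, with $X_0=\emptyset$. Then $K[X_i]$ is a principal submatrix of the matrix in which $\Omega_i$ was computed, and $X_i\setminus S_i=X_{i-1}$. Theorem 3.1 gives

$$\big\|F(X_i)-F(X_{i-1})-F(X_i\cap\Omega_i)+F((X_i\cap\Omega_i)\setminus S_i)\big\|_2\le9\delta.$$

The last two sets are exactly the survivors in the two instances of batch $i$. Summing over $i$ gives $\|Z-f(K)\|_2\le9\ell\delta+18\ell^2\delta$. Now apply (2).

(ii) Consider an instance whose epoch began with $Y_0$ and whose survivors are $Y$. If the epoch is final, then $\Phi(Y_0)<w^2/16$, and (3) gives $\nu(K[Y_0],\theta+3w)=0$. Otherwise step 4 guarantees $\omega(Y_0\setminus Y)\le\gamma\Phi(Y_0)$, and Lemma 3.2(ii) applies. In both cases

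$$\nu(K[Y_0],\theta+3w)\le64w^{-3}\nu(K[Y],\theta)\le64w^{-3}\nu(K,\theta).$$

Here $K[Y_0]$ refers to the private copy. The last inequality holds because $K[Y]$ is also a principal submatrix of the current matrix.

Every term of the instance is $\pm F(X)$ with $X\subseteq Y_0$. By interlacing and (2), it is within $\zeta\sqrt{|\mathcal A|}$ in Frobenius norm of a matrix of rank at most $64w^{-3}\nu(K,\theta)$. There are at most $2\ell(2\ell+1)$ terms in all, and $\zeta$ is sufficiently small. ∎

### 4.3 From graphs to sparse matrices

Applying Proposition 4.2 directly to the Laplacian would put a power of $1/\tau$ in the exponent. We apply it instead to a sparse approximation of a long random walk. Let

$$T=\lceil1/\tau\rceil,\qquad\bar K_t=J_t(I-L_t/2)^TJ_t^\top.$$

Maintaining sampled walks is a known technique (Bahmani et al., 2010; Peng et al., 2026). We couple the walks into permutations. This bounds the row sums and lets us repair a walk without simulating it again.

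**Lemma 4.3.** *Let $\xi\in[n^{-O(1)},1]$ and $q=\Theta(\xi^{-2}\log n)$. One can maintain an admissible matrix $K_t$ on the live darts, with $\Delta\le2q$, such that $\|K_t-\bar K_t\|_2\le\xi$ w.h.p. An edge update causes $O(qT)$ index insertions and deletions and takes time $O(q^2T\log n)$.*

*Proof.* A *vertex layer* permutes the darts at each vertex uniformly at random. An *edge layer* exchanges the two darts of each edge with probability $1/2$. The expected permutation matrix of a vertex layer is $JJ^\top$. That of an edge layer is a matrix $M$ with $J^\top MJ=I-L/2$. Hence the product $Q$ of $2T+1$ independent alternating layers, beginning and ending with a vertex layer, has expectation $\bar K$.

Take $q$ independent products and set $K=\frac1{2q}\sum_i(Q_i+Q_i^\top)$. This matrix is admissible, and (T2) bounds its error.

A uniform permutation can be maintained with one exchange per update. To add an element, make it a fixed point, then exchange its image with that of a uniformly random element, possibly itself. To remove an element, exchange two images so that it becomes a fixed point. Both operations preserve uniformity. Thus, at each fixed time, the layers have the required distribution, and an edge update needs $O(T)$ exchanges per product.

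Store the trajectory of each dart through the layers in a balanced search tree. An exchange swaps the suffixes of two trajectories. It takes time $O(\log n)$ and changes two values of the product permutation. So $O(qT)$ rows of $K$ change. Delete those indices, then insert the live ones with their new rows. Every intermediate matrix is a principal submatrix of the old or the new $K$, and is therefore admissible. ∎

*Proof of Theorem 4.1.* The function $\chi(\lambda)=(1-\lambda/2)^T$ is nonnegative and decreasing on $[0,2]$. For $\lambda\le3\tau/2$, Bernoulli's inequality gives $|\chi'(\lambda)|\ge T/8$. Hence $\chi(\tau)-\chi((1+\varepsilon)\tau)\ge\varepsilon/8$. Set

$$w=\varepsilon/40,\qquad\theta=\chi((1+\varepsilon)\tau)+w,\qquad\delta=\eta\varepsilon^2/\log^4n.$$

Let $p$ be the step from $\theta+3w$ to $\theta+4w\le\chi(\tau)$ with accuracy $\delta$. Its order satisfies $e^m=\Lambda^{O(1)}$.

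Let $\bar p$ equal $0$ up to $\theta+3w$, equal $1$ from $\theta+4w$ on, and equal $p$ in between. Define $h=\bar p\circ\chi$. This filter has the stated pass and stop bands. Since $\bar p(0)=0$, we have $\bar p(\bar K)=Jh(L)J^\top$.

Apply Lemma 4.3 with $\xi=w\delta e^{-Cm}$ for a large constant $C$, and run Algorithm 2 on $K_t$. By (4), an edge update costs $d\,T\Lambda^{O(1)}$.

The coefficient bound on $p$ gives $\|p(K)-p(\bar K)\|_2\le e^{O(m)}\xi\le\delta$, and $|p-\bar p|\le\delta$. With Proposition 4.2(i),

$$\|Z-Jh(L)J^\top\|_2=O(\delta\log^2n)\le\eta.$$

Let $N=N_t((1+\varepsilon)\tau)\ge1$. Weyl's inequality gives $\nu(K,\theta)\le\nu(\bar K,\theta-w)\le N$, and $h(L)$ has rank at most $N$. Let $Z'$ be the matrix of Proposition 4.2(ii). Then $Z'-Jh(L)J^\top$ has rank $O(\varepsilon^{-3}\log^2n)N$ and spectral norm $O(\delta\log^2n)$. Therefore

$$\|Z-Jh(L)J^\top\|_F\le\delta+O(\delta\varepsilon^{-3/2}\log^3n)\sqrt N\le\eta\sqrt N.\qquad∎$$

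## 5. Compressive clustering of fully dynamic graphs

It remains to choose the cut-off and to assign vertices to clusters. Fix a lowest frequency of interest $\tau_0$. Run Theorem 4.1, with accuracy $\eta/4$, at every cut-off $(1+\varepsilon)^{-j}$ in $[\tau_0,1]$. We use $\Lambda^{O(1)}$ signals, so the total amortized update time throughout this section is $\tau_0^{-1}\Lambda^{O(1)}$.

The signals include a Gaussian block $R$ with $O(\eta^{-2}\log n)$ columns, enough for (T1) with accuracy $\eta/4$. For each cut-off we maintain the vertex features $\Psi=J^\top ZR$ and the number $\|\Psi\|_F^2$. This only requires keeping, for each vertex, the sum of the rows of its live darts.

### 5.1 The determination of $\lambda_k$

As in the eigencount method (Di Napoli et al., 2016), the energy of the features counts eigenvalues. Let $\hat\lambda_k$ be the smallest cut-off at which $\|\Psi\|_F^2\ge(1-\eta)k$.

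**Corollary 5.1.** *With high probability, for all $k$ with $\lambda_k\le1$,*

$$\frac{\lambda_{\lceil(1-2\eta)k\rceil}}{1+\varepsilon}\le\hat\lambda_k\le(1+\varepsilon)\max\{\lambda_k,\tau_0\}.$$

*For $k<1/(2\eta)$ the index on the left equals $k$.*

*Proof.* Fix a cut-off $\tau$. By the spectral bound of Theorem 4.1, $J^\top Z$ has at least $N(\tau)$ singular values of size at least $1-\eta/4$. By the Frobenius bound, $\|J^\top Z\|_F\le(1+\eta/4)\sqrt{N((1+\varepsilon)\tau)}$. With (T1),

$$(1-\eta)N(\tau)\le\|\Psi\|_F^2\le(1+\eta)N((1+\varepsilon)\tau).$$

So every cut-off $\tau\ge\lambda_k$ passes the test, and every cut-off that passes has $N((1+\varepsilon)\tau)\ge(1-2\eta)k$. ∎

**Definition 5.1.** The number $k$ is *separated* at time $t$ if $\mu=\max\{\lambda_k,\tau_0\}$ satisfies $\mu\le1/3$ and $\lambda_{k+1}>(1+\varepsilon)^3\mu$.

Given a separated $k$, we use the cut-off $(1+\varepsilon)\hat\lambda_k$. By Corollary 5.1, its filter equals $1$ on at least $(1-2\eta)k$ eigenvalues, and its stop band begins below $\lambda_{k+1}$. Thus $\|h(L)-H\|_F^2\le2\eta k$, and Theorem 4.1 gives

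$$\|Z-JHJ^\top\|_F\le2\sqrt{\eta k}.\tag{5}$$

### 5.2 The approximation quality of the features

**Corollary 5.2.** *With high probability, for every separated $k$ and every indicator matrix $X$,*

$$\Big|\,\|\Psi-XX^\top\Psi\|_F-\|U_k-XX^\top U_k\|_F\Big|\le3\sqrt{\eta k}.$$

*Proof.* The matrices $U_k$ and $HJ^\top$ have the same cost, which is at most $\sqrt k$. By (5), the cost of $J^\top Z$ differs from it by at most $2\sqrt{\eta k}$. A squared $k$-means cost is a nonnegative combination of squared distances between rows. By (T1), multiplication by $R$ therefore changes all costs by a factor within $1\pm\eta$. ∎

An optimal assignment for $\Psi$ thus has SC cost within $6\sqrt{\eta k}$ of the optimum. This is the form of guarantee studied by Martin et al. (2017), now without a term for the distance between consecutive graphs. For fixed $\varepsilon$, the error can be made a small constant at the price of a factor $k^{O(1)}$ in the update time.

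### 5.3 Cluster assignment without $k$-means

Theorem 4.1 applies to arbitrary signals. We can therefore maintain a sketch of every row of $Z$ and read off its large entries. This replaces the search for the nearest of $k$ centers.

**Theorem 5.3.** *Given $k$ and a vertex, a label can be computed in time $\Lambda^{O(1)}$ as a function of the stored state. Suppose that $k$ is separated at time $t$, and let $P$ be any partition into $k$ parts. Then there are $k$ distinct labels whose vertex classes $\hat P_1,\dots,\hat P_k$ satisfy*

$$\mathbb E\sum_{i=1}^k\min\Big\{1,\frac{\operatorname{vol}(P_i\,\triangle\,\hat P_i)}{\operatorname{vol}P_i}\Big\}=O\big(C(P)^2+\eta k\big).$$

Vertices with any other label count as errors. To obtain the claim of the introduction, suppose that all parts have conductance at most $\phi\le\lambda_{k+1}/12$ and that $\tau_0\le\lambda_{k+1}/6$. The standard inequality $\lambda_k\le2\phi$ shows that $k$ is separated. By (1), the expected average error is $O(\phi/\lambda_{k+1}+\eta)$.

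The rule combines min-wise hashing (Broder, 1997) with a test on spectral inner products, as used in clustering oracles (Gluch et al., 2021).

Give each dart $a$ an independent uniform priority $c_a\in[0,1]$. Let $S$ be the sketch of (T3) with $\alpha=\eta/20$. For each power of two $\sigma$ from $1$ down to below $1/|\mathcal A|$, add the signals $\operatorname{diag}(\mathbf 1[c_a\le\sigma])\,S$. Let $r_a$ be the squared norm of row $a$ of the filtered Gaussian block $ZR$.

> **Algorithm 3. The label of a live dart $b$.**
>
> 1. Let $\sigma$ be the smallest available power of two that is at least $\min\{1,r_b/\eta\}$.
> 2. Decode the stored sketch of the vector $x_a=Z_{ba}\mathbf 1[c_a\le\sigma]$, obtaining $\hat x$ and $\beta$. If $\beta>r_b/10$, return $\bot$.
> 3. Accept each live dart $a$ in the support of $\hat x$ with $\hat x_a\ge\frac12\max\{r_a,r_b\}$.
> 4. Return the accepted dart of smallest priority, or $\bot$ if there is none.

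A vertex takes the label of a uniformly random one of its live darts. This representative is maintained as the minimum of a second, independent set of priorities.

*Proof of Theorem 5.3.* Condition on $Z$ and on the Gaussian signals, assuming (5) and (T1). Assume also that all decodings succeed. The excluded events contribute at most $kn^{-c}\le\eta k$ to the expectation.

Identify each part with its set of live darts, so that $v_i=|P_i|$ is its volume. Let $\Pi=\sum_i\mathbf 1_{P_i}\mathbf 1_{P_i}^\top/v_i=JX_PX_P^\top J^\top$. For $b\in P_i$, define the relative row error $e_b=v_i\|Z_b-\Pi_b\|^2$, and let $E_i$ be its average over $P_i$. By (1) and (5),

$$\sum_iE_i\le\|Z-\Pi\|_F^2\le4C(P)^2+8\eta k.\tag{6}$$

Call $b\in P_i$ *good* if $e_b\le1/400$. At most a fraction $400E_i$ of $P_i$ is not good. For a good dart, $0.85\le v_ir_b\le1.16$.

Whenever step 2 does not return $\bot$, the following two implications hold:

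- If $a$ is accepted, then $x_a\ge0.4\max\{r_a,r_b\}$.
- If $a$ is live and $x_a\ge0.6\max\{r_a,r_b\}>0$, then $a$ is accepted.

Let $a_i$ be the dart of smallest priority in $P_i$. These are the $k$ labels of the statement.

*Darts of $P_i$ that miss the label $a_i$.* Let $b\in P_i$ be good. Let $B$ consist of the darts of $P_i$ that are not good, together with all darts $a$ such that $|Z_{ba}-\Pi_{ba}|>0.3/v_i$. Then $|B|\le(400E_i+12e_b)v_i$.

A dart outside $P_i\cup B$ is rejected, because $0.3<0.4\cdot0.85$. A dart of $P_i\setminus B$ with priority at most $\sigma$ is accepted, because $0.7>0.6\cdot1.16$. So $b$ receives the label $a_i$ unless one of three events occurs.

1. The dart of smallest priority in $P_i\cup B$ lies in $B$. This has probability at most $400E_i+12e_b$.
2. We have $c_{a_i}>\sigma$. This is impossible if $\sigma=1$, and otherwise has probability at most $e^{-0.85/\eta}\le\eta$.
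3. Step 2 returns $\bot$. This requires $\|x\|>2r_b/\eta$. Since $\sigma\le2r_b/\eta$, we have $\mathbb E\|x\|^2=\sigma\|Z_b\|^2\le3r_b^2/\eta$. By Markov's inequality, the probability is at most $\eta$.

The expected fraction of $P_i$ that misses its label is therefore $O(E_i+\eta)$.

*Other darts that receive the label $a_i$.* The dart $a_i$ is uniform in $P_i$, so it fails to be good with probability at most $400E_i$. If it is good, every $b\notin P_i$ with this label has $Z_{a_ib}=Z_{ba_i}\ge0.34/v_i$. There are at most $9e_{a_i}v_i$ such darts. Their number, divided by $v_i$ and capped at $1$, thus has expectation $O(E_i)$.

Summing over $i$ and using (6) proves the bound for darts. Given the dart labels, the expected volume of the symmetric difference for vertices equals its size for darts. The concavity of $\min\{1,\cdot\}$ completes the proof. ∎

## 6. Optimality of the update time

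We show that neither factor in $\tau^{-1}\Lambda^{O(1)}$ can be removed. The argument uses only the norms of the feature vectors $\psi_v$. Call the features *faithful* if

$$\sum_v\big(\|\psi_v\|-\sqrt{H_{vv}}\big)^2\le\eta^2k$$

whenever $\lambda_k\le\tau$ and $\lambda_{k+1}>(1+\varepsilon)\tau$. By Theorem 4.1 and (T1), the features of Section 5 at cut-off $\tau$ are faithful w.h.p.

**Theorem 6.1.** *Consider any algorithm that explicitly stores faithful features.*

*(i) For every $\tau\le1/8$, some update sequence forces it to change $\Omega(1/\tau)$ rows per update, amortized.*

*(ii) For small $\varepsilon$, $\eta\le\varepsilon^3$ and $\tau=1-2\varepsilon$, some sequence forces it to change $\eta^{-\Omega(1/\varepsilon)}$ rows per update, amortized. On these graphs this is $\Lambda^{\Omega(1)}$.*

*Proof.* In both cases we alternate between two graphs for long enough to absorb the cost of building them.

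(i) Take two stars with $q=\lfloor1/(2\tau)\rfloor-1$ leaves each, and toggle an edge between their centers. Without the edge, $k=2$ and $H_{vv}=1/(2q)$ at each leaf. With it, $\lambda_2=1/(q+1)\ge2\tau$, so $k=1$ and $H_{vv}=1/(4q+2)$. The square roots differ by more than $0.2/\sqrt q$. If $q$ leaves kept their rows, faithfulness would give $0.2\le(1+\sqrt2)\eta$, which is false.

(ii) Let $a=\lfloor1/(8\varepsilon)\rfloor$, $b=2a+2$ and $r=\lfloor\frac a8\ln\frac1\eta\rfloor$. Take a path on $0,\dots,2r$. For $0\le i<r$, give the edge $\{2i,2i+1\}$ multiplicity $4^ia$ and the edge $\{2i+1,2i+2\}$ multiplicity $4^ib$. We toggle the $a$ edges at vertex $0$.

In either state, consider the block of the normalized adjacency matrix between the odd vertices and $2,4,\dots,2r$. It is bidiagonal. With $z=\sqrt{(a+b)(4a+b)}$, its diagonal entries are at least $b/z$ and its subdiagonal entries equal $2a/z$. Its smallest singular value is thus at least $2/z\ge1/(4a)\ge2\varepsilon$. Adding the column of vertex $0$ cannot decrease it. The graph is bipartite, so in both states $\lambda_r\le\tau$ and $\lambda_{r+1}\ge1>(1+\varepsilon)\tau$. Hence $k=r$.

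By bipartite symmetry, $H_{vv}=1/2$ when vertex $0$ is isolated. Otherwise $H_{vv}=(1-u_v^2)/2$, where $u$ is the unit null vector of the normalized adjacency matrix. This vector lives on the even vertices, with $u_{2i}\propto\sqrt{\deg(2i)}\,(-a/b)^i$. It follows that

$$u_{2r}^2\ge\frac{(a/(a+1))^{2r}}{3(r+1)}\ge\frac{\eta^{1/4}}{3(r+1)}.$$

Now split vertex $2r$ into $q=4^{r-1}b$ leaves. This only adds eigenvalues equal to $1$, and it divides $H_{2r,2r}$ equally among the leaves. At each leaf, $\sqrt{H_{vv}}$ differs between the two states by at least $u_{2r}^2/\sqrt{8q}$.

If half of the leaves kept their rows, faithfulness would give $u_{2r}^2/4\le2\eta\sqrt r$. This is false for small $\varepsilon$, since $r=O(\eta^{-1/3}\log\frac1\eta)$. So $a$ updates change at least $q/2\ge4^{r-1}a$ rows. Finally, $\log n=O(r)$ gives $\Lambda=\eta^{-O(1/\varepsilon)}$. ∎

## 7. Conclusion and Future Work

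Filtered random signals can be kept accurate on an arbitrarily changing graph, with an update time that does not depend on the number of clusters. The eigencount and the cluster labels can be maintained within the same bound. Whenever the relevant frequencies are at least $1/\operatorname{polylog} n$, the whole pipeline runs in polylogarithmic amortized time per edge update.

Several questions remain. Our guarantees assume that the updates do not depend on the outputs, and the labeling guarantee is an average over clusters, in expectation. The exponent of the logarithm is large, and we make no claim about practical speed. Finally, Theorem 6.1 concerns explicitly stored features. It leaves open whether features computed on demand allow a better dependence on $\tau$ and $\varepsilon$, or arbitrary weight changes at unit cost.
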